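# How Small Must the Penalty Be? The Complexity of the Symmetric Rank-One Formulation of the Maximum Clique Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belachew and Gillis reformulated the maximum clique problem as a symmetric rank-one nonnegative matrix approximation in which non-edges carry a penalty $d$. It is an eigenvalue problem for $d=0$ and is exact for large $d$, and their algorithm moves from one end to the other. We ask how hard the problems in between are. For graphs on $n$ vertices and $d\le 1$, we show that the best polynomial-time approximation ratio is $\max\{1,\sqrt{dn},d^2n\}$, up to a factor $n^{\epsilon}$, unless $\mathcal{NP}\subseteq\mathcal{BPP}$. Under the randomized exponential time hypothesis, this holds up to a polylogarithmic factor. In particular, every fixed $d>0$ already gives a problem that is inapproximable within $n^{1-\epsilon}$. We also locate the threshold for exact solution: the problem reduces to eigenvalue computations for $d\le n^{2-n}$, and is $\mathcal{NP}$-hard for all $d\ge 2^{-n^{1-\epsilon}}$.

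## 1 Introduction

Let $G$ be a simple undirected graph with $n$ vertices and adjacency matrix $A$. The maximum clique problem (MCP) asks for a largest set of pairwise adjacent vertices, whose size is denoted $\omega(G)$. Many heuristics for the MCP work with a continuous program, and most of these programs descend from the following result.

**Theorem 1** (Motzkin and Straus [14]). *For all $x\in\mathbb R^n_+$, we have $x^\top Ax\le\left(1-\frac1{\omega(G)}\right)\|x\|_1^2$.*

Continuation methods place such a program in a one-parameter family that begins with an easy problem, and update a solution as the parameter moves. In this paper, we determine the complexity of the members of one such family.

### 1.1 The Belachew–Gillis Formulation

Let $J$ be the all-ones matrix and $B=A+I$. For $d\ge0$, let $M_d=(1+d)B-dJ$. This matrix equals $-d$ on the non-edges and $1$ elsewhere. Belachew and Gillis [1] studied
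$$
\lambda_d(G)=\max\left\{v^\top M_dv \ :\ v\in\mathbb R^n_+,\ \|v\|_2=1\right\}. \tag{P$_d$}
$$
They showed that
$$
\min_{u\ge0}\|M_d-uu^\top\|_F^2=\|M_d\|_F^2-\lambda_d(G)^2,
$$
and that $\lambda_d(G)=\omega(G)$ for $d\ge n$. At the other end, $\lambda_0(G)$ is the Perron eigenvalue of $B$. Their algorithm starts from the penalty
$$
d_0=\frac{\|B\|_F^2}{n^2-\|B\|_F^2}
$$
and increases it geometrically, on the grounds that small penalties give easy problems. A weighted version of this scheme is used for data association in robotics [12].

How small must $d$ be for (P$_d$) to be easy, and how fast does the difficulty grow afterwards?

### 1.2 Contribution and Outline of the Paper

Throughout, we write
$$
h=\min\{1,d\},\qquad \rho=\rho(n,d)=\max\left\{1,\ \sqrt{hn},\ h^2n\right\}.
$$
Our main result is that $\rho$ is the optimal approximation ratio for (P$_d$). The table summarizes our answer; its last three ratios are optimal up to a factor $n^\epsilon$.

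| Penalty | Polynomial-time ratio | Exact solution |
|---|---|---|
| $d\le n^{2-n}$ | $1$ | eigenvalue problem |
| $2^{-n^{1-\epsilon}}\le d\le 1/n$ | $1+dn$ | $\mathcal{NP}$-hard |
| $1/n\le d\le n^{-1/3}$ | $O(\sqrt{dn})$ | $\mathcal{NP}$-hard |
| $n^{-1/3}\le d\le1$ | $O(d^2n)$ | $\mathcal{NP}$-hard |
| $d\ge1$ | $n$ | $\mathcal{NP}$-hard |

In Section 2, we show that

- the ratio $\rho n^{-\epsilon}$ is unattainable for every penalty, and so is $\rho/\ln^7n$ for bounded penalties under a stronger hypothesis (Theorem 3);
- the first problem treated by the algorithm of [1], with $d=d_0$, is $\mathcal{NP}$-hard to approximate within $n^{1/4-\epsilon}$ (Theorem 4); and
- exact solution remains $\mathcal{NP}$-hard down to $d=2^{-n^{1-\epsilon}}$ (Theorem 5).

In Section 3, we give the matching algorithms (Theorems 6 and 7). The construction for very small penalties is in Appendix A.

## 2 Hardness of the Formulation as a Function of the Penalty

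### 2.1 Link with Earlier Results

The hardness of (P$_d$) was established in [1] for $d\ge n$, following the biclique formulation of Gillis and Glineur [6]. Emine and Ghaddar [5] recently determined, up to an additive constant, how large the penalty must be for the latter to be exact. These results concern penalties at which the continuous and discrete problems coincide. For $d\ge n^\gamma$ with $\gamma>0$ fixed, inapproximability within $n^{1-\epsilon}$ follows quickly from Theorem 1 and Theorem 2 below, and we claim no novelty in that range. We know of no earlier hardness result for (P$_d$) with $d$ bounded.

Several neighboring problems are known to be $\mathcal{NP}$-hard: testing copositivity [15], the $\ell_1$ relaxation of sparse PCA [11], and the optimal quasi-clique problem [10]. The closest work is that of Tan [17] on the discrete maximum-weight biclique problem with weights $\{1,-d\}$. For $n^{-1/2+\gamma}\le d\le n^{1/2-\gamma}$, he proved hardness within some small power of $n$, with exponent $1/5-\epsilon$ for $d=1$. He duplicates vertices and replaces weights by random two-valued weights with the same mean.

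We use the same device, but apply it to a quadratic form that either takes a positive value on the nonnegative orthant or is strictly negative there. The duplication then creates the gap, where in [17] it only transmits one. This leads to optimal exponents, and for bounded $d$ it does not require the PCP theorem.

### 2.2 Definitions and Notations

The penalty is a function $d=d(n)$ with positive rational values, computable in time polynomial in $n$. An algorithm has *ratio* $r=r(n)$ if, for all large $n$ and all graphs on $n$ vertices, it returns a number $a$ with
$$
\lambda_d(G)/r\le a\le\lambda_d(G).
$$
A randomized algorithm must do so with probability at least $2/3$. Note that the existence of such an algorithm forces $r\ge1$ for large $n$. Our lower bounds apply in particular to algorithms that return a feasible vector.

We reduce from CLIQUE. An instance is a graph $H$ on $N$ vertices, with adjacency matrix $A_H$, and an integer $3\le k\le N$. It is a *yes-instance* if $\omega(H)\ge k$, and a *no-instance* otherwise. We may assume that $N$ is large.

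The exponential time hypothesis (ETH) implies that CLIQUE has no algorithm running in time $2^{o(N)}$ [7]. The randomized ETH implies the same for randomized algorithms. For large penalties only, we also need the following result.

**Theorem 2** (Zuckerman [18]). *For every $\gamma\in(0,1/2)$, it is $\mathcal{NP}$-hard to distinguish $\omega(H)\ge N^{1-\gamma}$ from $\omega(H)\le N^\gamma$.*

### 2.3 Key Lemmas

We begin with elementary facts. The third is the copositive form of Theorem 1; see [4].

**Lemma 1.** *Let $\Delta$ be the maximum degree of $G$.*

*(i) The value $\lambda_d(G)$ is nonincreasing in $d$, and $1\le\omega(G)\le\lambda_d(G)\le\lambda_0(G)\le\Delta+1$.*

*(ii) The value $\lambda_d(G)$ is the maximum of $\lambda_d$ over the connected components of $G$. In particular, adding isolated vertices does not change it.*

*(iii) If $d\ge\omega(G)-1$, then $\lambda_d(G)=\omega(G)$.*

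*Proof.* For (i), the entries of $M_d$ are nonincreasing in $d$, the normalized indicator of a clique has value equal to its size, and the row sums of $B$ are at most $\Delta+1$. For (ii), the entries of $M_d$ between different components are nonpositive. For (iii), let $\omega=\omega(G)$. Theorem 1 gives, for $v\ge0$,
$$
v^\top M_{\omega-1}v=\omega\|v\|_2^2+\omega\, v^\top Av-(\omega-1)\|v\|_1^2\le\omega\|v\|_2^2,
$$
and we conclude by (i). $\square$

To an instance $(H,k)$, we associate
$$
\tau=1-\frac2{2k-1}\in\left[\tfrac35,1\right),\qquad Q=A_H-\tau J .
$$
The entries of $Q$ lie in $[-1,1]$.

**Lemma 2.** *If $K$ is a $k$-clique of $H$ and $x=\mathbf 1_K/\sqrt k$, then $x^\top Qx\ge\frac1{2N}$. For a no-instance, $x^\top Qx\le-\frac1{2N^2}\|x\|_1^2$ for all $x\ge0$.*

*Proof.* In the first case, $x^\top Qx=k-1-\tau k=\frac1{2k-1}$. In the second, we use Theorem 1 and the identity $1-\frac1{k-1}-\tau=-\frac1{(2k-1)(k-1)}$. $\square$

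The next lemma controls the error made when edge probabilities are rounded to a graph. It uses standard tools: the trace method, conditional expectations and Hoeffding's inequality.

**Lemma 3.** *Let $n\ge3$ and $hn\ge1$. Let $\bar A=(p_{ij})$ be a symmetric rational matrix with zero diagonal and $0\le p_{ij}\le\min\{1,2h\}$. For a graph with adjacency matrix $A$, let $W=A-\bar A$.*

*(i) For every fixed integer $m\ge1$, one can find in deterministic polynomial time a graph with*
$$
\|W\|_2\le(mn)^{1/(2m)}(m+1)\sqrt{2hn}.
$$

*(ii) If the edges are drawn independently with probabilities $p_{ij}$, then with probability at least $1-2/n$,*
$$
\|W\|_2\le C_1\sqrt{hn}\,\ln n\qquad\text{and}\qquad v^\top Wv\le6\ln n\,\|v\|_1\|v\|_2\quad\text{for all }v\ge0,
$$
*where $C_1$ is an absolute constant.*

*Proof.* Draw the edges independently, and expand $\mathbb E\operatorname{tr}W^{2m}$ over closed walks of length $2m$. A walk contributes only if it has no loop and uses each of its edges at least twice. If it visits $j+1$ vertices, it has at least $j$ distinct edges, so $1\le j\le m$. Each distinct edge contributes a factor of modulus at most $\min\{1,2h\}$, so the walk contributes at most $(2h)^j$. There are at most $n^{j+1}(j+1)^{2m}$ such walks. Hence
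$$
\mathbb E\operatorname{tr}W^{2m}\le mn\,(m+1)^{2m}(2hn)^m. \tag{1}
$$
For fixed $m$, the conditional expectation of the trace given some of the edges is a sum of $n^{2m}$ explicit rational terms. Fixing the edges one at a time without increasing it proves (i). Taking $m=\lceil\ln n\rceil$ in (1) and using Markov's inequality proves the first bound in (ii), with failure probability at most $1/n$.

For the second bound, let $\emptyset\ne S\subseteq S'\subseteq\{1,\dots,n\}$. We have $\mathbf 1_S^\top W\mathbf 1_{S'}=\sum_{i<j}c_{ij}W_{ij}$ with $c_{ij}\in\{0,1,2\}$ and $\sum c_{ij}^2\le2|S||S'|$. By Hoeffding's inequality, the bound
$$
\mathbf 1_S^\top W\mathbf 1_{S'}\le2|S'|\sqrt{|S|\ln n} \tag{2}
$$
fails with probability at most $n^{-4|S'|}$. There are at most $n^{2j}$ pairs with $|S'|=j$. Thus (2) holds for all pairs, except with probability at most $\sum_{j\ge1}n^{-2j}\le1/n$.

Now let $v\ge0$ and $S_y=\{i:v_i>y\}$, so that $v=\int_0^\infty\mathbf 1_{S_y}\,dy$. These sets are nested, and (2) gives
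$$
v^\top Wv=2\iint_{0<y<z}\mathbf 1_{S_z}^\top W\mathbf 1_{S_y}\,dy\,dz\le4\sqrt{\ln n}\;\|v\|_1\int_0^\infty\sqrt{|S_z|}\,dz .
$$
If the entries of $v$ are sorted in nonincreasing order, the last integral equals
$$
\sum_j\left(\sqrt j-\sqrt{j-1}\right)v_j\le\sum_j\frac{v_j}{\sqrt j}\le\sqrt{1+\ln n}\,\|v\|_2 .
$$
Since $1+\ln n\le2\ln n$, the claim follows. $\square$

We now describe the main reduction. Split $n\ge N$ vertices into $N$ classes of size at least $\lfloor n/N\rfloor$, one for each vertex of $H$. Let $Z\in\{0,1\}^{N\times n}$ be the incidence matrix of the classes, and set
$$
p_{ij}=\frac{d+h\,(Z^\top QZ)_{ij}}{1+d}\qquad(i\ne j). \tag{3}
$$
These numbers lie in $[0,\min\{1,2h\}]$. For every graph $G$ on these vertices, comparing entries gives
$$
M_d=h\,Z^\top QZ+(1+h\tau)I+(1+d)W. \tag{4}
$$

**Lemma 4.** *Let $\sigma=(1+d)\|W\|_2$.*

*(i) For a yes-instance, $\lambda_d(G)\ge\frac{hn}{4N^2}-\sigma$.*

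*(ii) For a no-instance, $\lambda_d(G)\le2+\sigma$.*

*(iii) For a no-instance, if $v^\top Wv\le\beta\|v\|_1\|v\|_2$ for all $v\ge0$, then $\lambda_d(G)\le2+\frac{(1+d)^2\beta^2N^2}{2h}$.*

*Proof.* For (i), let $K$ be a $k$-clique of $H$. Let $v$ be the normalized indicator of a set with $\lfloor n/N\rfloor$ vertices in each class of $K$. Then $Zv=\sqrt{\lfloor n/N\rfloor}\,\mathbf 1_K/\sqrt k$. By Lemma 2, $v^\top Z^\top QZv\ge n/(4N^2)$, and we apply (4).

For a no-instance, let $v\ge0$ be a unit vector. Since $Zv\ge0$ and $\|Zv\|_1=\|v\|_1$, Lemma 2 and (4) give
$$
v^\top M_dv\le2-\frac h{2N^2}\|v\|_1^2+(1+d)\,v^\top Wv .
$$
Dropping the negative term proves (ii). Bounding $v^\top Wv$ by $\beta\|v\|_1$ and maximizing over the scalar $\|v\|_1$ proves (iii). $\square$

For $d\le1$, parts (ii) and (iii) bound the value of a no-instance by roughly $\sqrt{dn}$ and $1/d$, while a yes-instance has value roughly $dn$. The two bounds cross at $d=n^{-1/3}$, which explains the shape of $\rho$.

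**Lemma 5.** *There is an absolute constant $C\ge1$ with the following property. Suppose that*
$$
g:=\frac{\rho}{C(1+d)^2N^4\ln^2n}\ge1,\qquad\text{and let}\qquad U=\frac{hn}{8N^2g}.
$$
*Draw $G$ with the probabilities (3). With probability at least $1-2/n$, we have $\lambda_d(G)\ge gU$ for a yes-instance and $\lambda_d(G)\le U$ for a no-instance.*

*Proof.* Since $\rho>1$, we have $hn>1$ and
$$
\frac{hn}\rho=\min\left\{\sqrt{hn},\ \frac1h\right\}\ge1 .
$$
Assume that both bounds of Lemma 3(ii) hold. From $hn\ge\rho$ and $g\ge1$, we get $\sqrt{hn}\ge\sqrt C(1+d)N^2\ln n$. Therefore $\sigma\le C_1hn/(\sqrt CN^2)\le hn/(8N^2)$ if $C\ge64C_1^2$. For a yes-instance, Lemma 4(i) now gives $\lambda_d(G)\ge hn/(8N^2)=gU$.

For a no-instance, Lemma 4(ii) and (iii) give, for an absolute constant $C_2$,
$$
\lambda_d(G)\le C_2(1+d)^2N^2\ln^2n\cdot\min\left\{\sqrt{hn},\ \frac1h\right\}=\frac{8C_2}C\,U .
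$$
It suffices to take $C\ge8C_2$ as well. $\square$

### 2.4 Inapproximability for a Given Penalty

**Theorem 3.** *Let $d=d(n)$ be any penalty, and let $\epsilon\in(0,1)$.*

*(a) Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no randomized polynomial-time algorithm for (P$_d$) has ratio $\rho\,n^{-\epsilon}$.*

*(b) Unless $\mathcal P=\mathcal{NP}$, no deterministic polynomial-time algorithm has ratio $\sqrt{hn}\,n^{-\epsilon}$. For $1/n\le d\le n^{-1/3}$, this is the ratio in (a).*

*(c) If $d$ is bounded and the randomized ETH holds, no randomized polynomial-time algorithm has ratio $\rho/\ln^7n$.*

*Proof.* Suppose that an algorithm has the stated ratio $r$, so that $r\ge1$ for large $n$. It suffices to construct a graph and an explicit number $U$ such that $\lambda_d\ge2rU$ for yes-instances and $\lambda_d\le U$ for no-instances. The output of the algorithm then tells the two cases apart. A failure probability $O(1/n)$, which also covers sampling (3) with fair bits, is harmless in (a) and (c).

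For (a) and (b), let $\gamma=\epsilon/4$ and fix an integer $c\ge4/\gamma$. Take $H$ as in Theorem 2, and set $k=\lceil N^{1-\gamma}\rceil$ and $n=N^c$.

Suppose first that $d(n)\ge n^\gamma$. Let $G$ be the $c$-fold strong product of $H$ with itself, so that $\omega(G)=\omega(H)^c$. By Lemma 1, $\lambda_d(G)\ge n^{1-\gamma}$ for a yes-instance and $\lambda_d(G)=\omega(G)\le n^\gamma$ for a no-instance. As $r\le n^{1-4\gamma}$, we can take $U=n^\gamma$.

Suppose now that $d(n)<n^\gamma$. For (a), we apply Lemma 5, since
$$
g\ge\frac{\rho\,n^{-3\gamma}}{4C\ln^2n}\ge2r
$$
for large $n$. For (b), note that $r\ge1$ implies $hn\ge1$. We round (3) by Lemma 3(i), with $m\ge1/(2\gamma)$. For large $n$, this gives $2+\sigma\le U:=n^{3\gamma}\sqrt{hn}$. Moreover, $rU=hn\cdot n^{-\gamma}$ and $N^2\le n^{\gamma/2}$, so $hn/(4N^2)\ge3rU$. By Lemma 4, yes-instances have value at least $3rU-U\ge2rU$, and no-instances have value at most $U$.

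For (c), take any instance of CLIQUE and set $n=\lceil e^{N^{0.9}}\rceil$. Then $N^4\ln^2n\le\ln^{6.5}n$, so $g\ge2r$ for large $N$. By Lemma 5, CLIQUE is solved in randomized time $n^{O(1)}=2^{o(N)}$. $\square$

The case $d=1$ concerns nonnegative principal component analysis [13] on sign matrices.

**Corollary 1.** *For every fixed rational $d>0$, the value $\lambda_d(G)$ cannot be approximated in polynomial time within $n^{1-\epsilon}$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$, nor within $O(n/\ln^8n)$ under the randomized ETH. In particular, this holds for maximizing $v^\top Mv$ over nonnegative unit vectors when $M$ is a symmetric $\pm1$ matrix with unit diagonal.*

*Proof.* We have $\rho=\Theta(n)$, and the matrices $M_1$ are exactly these sign matrices. $\square$

For comparison, the factor obtained by Khot and Ponnuswami [9] for the MCP itself is $n/2^{(\log n)^{3/4+\gamma}}$. Corollary 1 does not improve their result, because the loss in Lemma 5 grows with $d$.

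### 2.5 The Initial Penalty of the Continuation Method

The penalty $d_0$ depends on the graph: it is the value at which the entries of $M_d$ sum to zero. It is therefore not covered by Theorem 3.

**Theorem 4.** *For every $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate $\lambda_{d_0}(G)$, over non-complete graphs, within $n^{1/4-\epsilon}$.*

*Proof.* Fix $\gamma\in(0,1/8)$ and an integer $c$, and let $n=N^{4c}$. Split $n^{3/4}$ of the vertices into $N$ equal classes. Let $Z$ be their incidence matrix, with zero columns for the remaining vertices. Round (3), with $d=h=1$, by Lemma 3(i) with $m$ large. As in (4), we obtain
$$
M_1=Z^\top QZ+E,\qquad\|E\|_2\le n^{1/2+\gamma}.
$$
Let $p=\|B\|_F^2/n^2$. The entries of $M_1$ sum to $(2p-1)n^2$, and $Z^\top QZ$ has at most $n^{3/2}$ nonzero entries. Hence
$$
|2p-1|\,n\le\sqrt n+\|E\|_2\le2n^{1/2+\gamma}.
$$
In particular, $2(1-p)=1+o(1)$. Since $d_0=p/(1-p)$,
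$$
2(1-p)M_{d_0}=M_1-(2p-1)J=Z^\top QZ+E',\qquad\|E'\|_2\le3n^{1/2+\gamma}.
$$
Arguing as in Lemma 4, the quantity $2(1-p)\lambda_{d_0}(G)$ is at least $n^{3/4}/(2N^2)-3n^{1/2+\gamma}$ for a yes-instance, and at most $3n^{1/2+\gamma}$ for a no-instance. The quotient of these bounds exceeds $2n^{1/4-\epsilon}$ when $\gamma$ and $1/c$ are small enough. $\square$

### 2.6 Exact Solution for Exponentially Small Penalties

When $d\ll1/n$, the edge probabilities (3) are too small to encode anything. We use instead $N$ identical cliques that interact only through long paths. The Perron vector decays exponentially along these paths, so the interaction can be made as weak as the penalty.

**Lemma 6.** *Let $N$ be large, $n\ge N^{50}$ and $2^{-n/N^5}\le d<N^{-9}$. In time polynomial in $n$ and the bit size of $d$, one can construct a graph $G$ on $n$ vertices and a rational number $\theta$ such that $\lambda_d(G)\ge\theta$ if and only if $\omega(H)\ge k$.*

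*Proof.* See Appendix A. $\square$

**Theorem 5.** *Consider the problem of deciding whether $\lambda_d(G)\ge\theta$, given $G$ and a rational $\theta$.*

*(a) If $d(n)\ge2^{-n^{1-\epsilon}}$ for some $\epsilon>0$ and all large $n$, the problem is $\mathcal{NP}$-hard under deterministic many-one reductions.*

*(b) If $d(n)\ge2^{-n/\ln^6n}$ for all large $n$, the problem is not in $\mathcal P$ unless the ETH fails.*

*Proof.* For (a), let $n=N^c$ with an integer $c\ge\max\{50,5/\epsilon\}$. For (b), let $n=\lceil e^{N^{0.9}}\rceil$. In both cases, $n\ge N^{50}$ and $d=d(n)\ge2^{-n/N^5}$ for large $N$. We distinguish three ranges.

- If $d\ge N$, add isolated vertices to $H$ and take $\theta=k$. This is valid by Lemma 1.
- If $N^{-9}\le d<N$, round (3) by Lemma 3(i) with $m=2$. Then $\sigma\le11Nn^{3/4}$, while $hn/(4N^2)\ge n/(4N^{11})$. Since $n^{1/4}\ge N^{12.5}$, Lemma 4 shows that $\theta=hn/(8N^2)$ separates the two cases.
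- If $d<N^{-9}$, apply Lemma 6.

The reduction takes time $n^{O(1)}$. This is polynomial in $N$ in (a), and is $2^{o(N)}$ in (b). $\square$

## 3 Matching Algorithms

### 3.1 An Optimal Approximation Algorithm

The following algorithm compares the Perron vector with a weighted star. Taking the better of a spectral and a local solution is familiar from sparse PCA [2]. Weighted stars were used by Räty, Sudakov and Tomon [16] to bound the positive discrepancy of graphs, where a change of regime also occurs at density $n^{-1/3}$.

**Algorithm 1.**

1. Compute a rational vector $z\ge0$, $z\neq0$, with $z^\top Bz\ge\lambda_0(G)\|z\|_2^2/(1+d)$.
2. Let $q=\min\{\lfloor\sqrt\Delta\rfloor,\lfloor1/d\rfloor\}$. If $q\ge1$, let $w$ equal $q$ at a vertex of maximum degree, $1$ at $q^2$ of its neighbors, and $0$ elsewhere. If $q=0$, let $w$ be a coordinate vector.
3. Return whichever of $z$ and $w$ has the larger Rayleigh quotient for $M_d$.

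Step 1 takes polynomial time: it suffices to take the entrywise absolute value of an approximate leading eigenvector of $B$.

**Theorem 6.** *The Rayleigh quotient $a$ of the output of Algorithm 1 satisfies*
$$
a\le\lambda_d(G)\le\lambda_0(G)\le\left(1+\min\{dn,\,2\rho\}\right)a .
$$

*Proof.* Write $\lambda_0=\lambda_0(G)$. Since $z^\top M_dz=(1+d)z^\top Bz-d\|z\|_1^2$, we have
$$
\lambda_0\le a+dn. \tag{5}
$$
If $q\ge1$, then $\|w\|_2^2=2q^2$ and $w^\top M_dw\ge2q^2+2q^3-dq^4$. Since $dq\le1$, it follows that $a\ge1+q/2$, which also holds for $q=0$. In particular $a\ge1$, and (5) gives the factor $1+dn$. For $d>1$, we also have $\lambda_0\le n\le\rho a$.

Let $d\le1$. Because $q+1\ge\min\{\sqrt{\Delta+1},1/d\}$ and $\lambda_0\le\Delta+1$,
$$
a\ge\tfrac12\min\left\{\sqrt{\lambda_0},\ 1/d\right\}.
$$
If $a\ge1/(2d)$, then (5) gives $\lambda_0/a\le1+2d^2n$. Otherwise $\lambda_0\le4a^2$, and
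$$
\frac{\lambda_0}a\le\min\left\{4a,\ 1+\frac{dn}a\right\}\le1+2\sqrt{dn},
$$
as one sees by comparing $a$ with $\sqrt{dn}/2$. $\square$

Theorem 6 measures the output against $\lambda_0(G)$. Together with Theorem 3(a), it shows that ignoring the penalty altogether gives an essentially optimal upper bound in the worst case. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no relaxation of (P$_d$) that can be solved in polynomial time improves its ratio by a factor $n^\epsilon$.

### 3.2 Penalties for Which an Eigenvector Suffices

**Theorem 7.** *If $d\le n^{2-n}$, then for every connected component $S$ of $G$, the largest eigenvalue of $M_d(S,S)$ has a positive eigenvector. Consequently, $\lambda_d(G)$ is the largest of these eigenvalues, and $\lambda_d(G)\ge\theta$ can be decided in polynomial time.*

*Proof.* Let $s=|S|$ and $M=M_d(S,S)$. For $s\le2$, all entries of $M$ equal $1$. So let $s\ge3$, and note that $d\le s^{2-s}\le1/s$.

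Each entry of $M^{s-1}$ is a sum of $s^{s-2}$ products of entries of $M$, and each product is at least $-d$. One of them equals $1$, because $S$ is connected and $M$ has unit diagonal. Hence every entry of $M^{s-1}$ is at least $1-d(s^{s-2}-1)>0$.

By Perron's theorem, $M^{s-1}$ has a simple dominant eigenvalue with an eigenvector $v>0$. Therefore $Mv=\xi v$, where $\xi$ is the eigenvalue of $M$ of largest modulus. At a largest entry of $v$, we have $\xi v_i\ge(1-d(s-1))v_i>0$. So $\xi$ is the largest eigenvalue of $M$.

The formula for $\lambda_d(G)$ follows from Lemma 1(ii). Finally, $\lambda_d(G)<\theta$ if and only if $\theta I-M_d(S,S)$ is positive definite for every component $S$. $\square$

## 4 Conclusion

We have determined the worst-case complexity of the problems that connect the Perron eigenvalue to the clique number in the Belachew–Gillis formulation. Their optimal approximation ratio is $\rho(n,d)$ up to a factor $n^\epsilon$, with changes of regime at $d=1/n$, $n^{-1/3}$ and $1$ (Theorems 3 and 6). Under the ETH, the threshold for exact solution is at $\log(1/d)=n$, up to polylogarithmic factors (Theorems 5 and 7). The continuation method of [1] thus starts from a problem that is already hard (Theorem 4), and its good practical behavior has to be explained by properties of the input graphs.

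Two questions remain open. Our lower bound $d^2n^{1-\epsilon}$ uses a randomized reduction, and we do not know how to derive it from $\mathcal P\ne\mathcal{NP}$ alone. We also do not know the optimal exponent for the graph-dependent penalty $d_0$.

## Appendix A. Proof of Lemma 6

Cliques with pendant paths are the usual source of very small Perron entries [3]. The way we combine them is inspired by the perturbative gadgets of Hamiltonian complexity [8]. Let $\delta=d/(1+d)$. All constants in $O(\cdot)$ are absolute.

**1. Parameters.** We first find positive integers $t$ and $\ell$ with
$$
N^4\ell\le t\le\frac n{2N},\qquad(t-1)^{2\ell}<\frac\tau\delta\le t^{2\ell}. \tag{6}
$$
Let $t_1=\lfloor n/(2N)\rfloor$. Let $\ell$ be the least positive integer with $t_1^{2\ell}\ge\tau/\delta$, and let $t$ be the least positive integer with $t^{2\ell}\ge\tau/\delta$. Then $t\le t_1$, and only $t\ge N^4\ell$ needs checking.

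If $\ell=1$, then $t\ge\sqrt{\tau/\delta}\ge\sqrt{N^9/2}\ge N^4$. If $\ell\ge2$, then $t_1^{2\ell-2}<\tau/\delta$, so $t>t_1^{1-1/\ell}$. For $2\le\ell\le\log_2t_1$, this gives $t/\ell\ge\sqrt{t_1}/\log_2t_1\ge N^4$. For $\ell>\log_2t_1$, it gives $t\ge t_1/2\ge n/(6N)$, while
$$
\ell\le2\ell-2\le\frac{\log_2(2/d)}{\log_2t_1}\le\frac{2n}{N^5\log_2t_1}\le\frac n{6N^5}.
$$
This proves (6).

**2. The gadget.** Let $F$ consist of a clique on $t$ vertices and $N$ disjoint paths on $\ell$ vertices each. The first vertex of each path is joined to the whole clique. The last vertex of the $b$th path is called *terminal $b$*. Thus $F$ has $t+N\ell\le2t$ vertices.

Let $\mu$ be the largest adjacency eigenvalue of $F$. Since $F$ contains a clique on $t+1$ vertices and has maximum degree at most $t+N$, we have $t\le\mu\le t+N$.

Removing the path edges leaves a complete multipartite graph and isolated vertices, whose adjacency matrix has only one positive eigenvalue. The path edges form a matrix of norm at most $2$. By Weyl's inequality, all other eigenvalues of $F$ are at most $2$.

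By symmetry, the Perron vector of $F$ can be scaled to equal $1$ on the clique and $y_j$ at the $j$th vertex of every path. With $y_0=t$ and $y_{\ell+1}=0$, we have $\mu y_j=y_{j-1}+y_{j+1}$ for $1\le j\le\ell$. Backward induction gives
$$
(\mu-1)y_j\le y_{j-1}\le\mu y_j\qquad(1\le j\le\ell).
$$
Hence
$$
t(t+N)^{-\ell}\le y_\ell\le t(t-1)^{-\ell}.
$$
Moreover, all entries of this vector are at most $2$, and their sum lies in $[t,t+4N]$.

Let $\phi$ be the same vector scaled to unit Euclidean norm. Let $\eta$ be its value at the terminals, and let $s=\|\phi\|_1$. The bounds above give $s/\eta=t^\ell(1+O(N\ell/t))$. By (6),
$$
\kappa:=\frac{\delta s^2}{\eta^2}=\tau\left(1+O(N\ell/t)\right)=\tau+O(N^{-3}). \tag{7}
$$
We also have $t/2\le\|\phi\|_1/\|\phi\|_\infty\le s^2\le2t$. As $\kappa\in[1/2,2]$, it follows that
$$
\frac{\delta t}4\le\eta^2\le4\delta t. \tag{8}
$$

**3. The graph.** Take copies $F_1,\dots,F_N$ of $F$. For each edge $ab$ of $H$, join terminal $b$ of $F_a$ to terminal $a$ of $F_b$. The resulting graph has $n'\le2Nt\le n$ vertices. We obtain $G$ by adding isolated vertices, which we can ignore by Lemma 1(ii).

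Write the adjacency matrix as $A_0+P$, where $A_0$ comes from the copies of $F$. The matrix $P$ is the adjacency matrix of a matching, so $\|P\|_2\le1$. With $R=P-\delta J$, we have
$$
\lambda_d(G)=(1+d)(1+\nu),\qquad\nu=\max\left\{v^\top(A_0+R)v\ :\ v\ge0,\ \|v\|_2=1\right\}.
$$
Let $\Phi$ be the $n'\times N$ matrix whose $a$th column is the copy of $\phi$ on $F_a$. Its columns are nonnegative and orthonormal, and $A_0\Phi=\mu\Phi$. Furthermore,
$$
\Phi^\top R\Phi=\eta^2A_H-\delta s^2J=\eta^2\left(Q+(\tau-\kappa)J\right). \tag{9}
$$

**4. Yes-instances.** Let $K$ be a $k$-clique of $H$, and take $v=\Phi\mathbf 1_K/\sqrt k$. By Lemma 2 and (7)–(9),
$$
\nu\ge\mu+\eta^2\left(\frac1{2N}-O(N^{-2})\right)\ge\mu+\frac{\eta^2}{3N}\ge\mu+\frac{\delta t}{12N}.
$$

**5. No-instances.** Let $v\ge0$ be a unit vector, and write $v=\Phi x+w$ with $x=\Phi^\top v$. Then $x\ge0$, $\Phi^\top w=0$ and $\|x\|_2^2+\|w\|_2^2=1$. We use four estimates.

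- By the spectral gap of $F$, we have $v^\top A_0v\le\mu-(\mu-2)\|w\|_2^2$.
- By Lemma 2, (7) and (9), we have $x^\top\Phi^\top R\Phi x\le\eta^2\left(-\frac1{2N^2}+O(N^{-3})\right)\|x\|_1^2\le0$.
- Since $J$ is positive semidefinite, $w^\top Rw\le\|w\|_2^2$.
- The nonzero entries of $P\Phi x$ are of the form $\eta x_a$, and each $a$ occurs at most $N$ times. So $\|P\Phi x\|_2\le\sqrt N\eta$. By (8), $\|\delta J\Phi x\|_2\le\delta n'\le8N\eta^2\le8N\eta$. Hence $\|R\Phi x\|_2\le9N\eta$.

Together, they give
$$
v^\top(A_0+R)v\le\mu-(\mu-3)\|w\|_2^2+18N\eta\|w\|_2\le\mu+\frac{81N^2\eta^2}{\mu-3}.
$$
Since $\mu\ge t\ge N^4$, (8) yields, for large $N$,
$$
\nu\le\mu+O\!\left(\frac{\delta t}{N^2}\right)\le\mu+\frac{\delta t}{24N}.
$$

**6. The threshold.** The eigenvalue $\mu$ can be computed to additive accuracy $\delta/(100N)$ in polynomial time. We can therefore find a rational number $\nu^*$ strictly between $\mu+\delta t/(24N)$ and $\mu+\delta t/(12N)$. The number $\theta=(1+d)(1+\nu^*)$ has the required property. $\square$

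## References

[1] M. T. Belachew and N. Gillis. Solving the maximum clique problem with symmetric rank-one nonnegative matrix approximation. arXiv:1505.07077.

[2] S. O. Chan, D. Papailiopoulos and A. Rubinstein. On the worst-case approximability of sparse PCA. arXiv:1507.05950.

[3] S. M. Cioabă and D. A. Gregory. Principal eigenvectors of irregular graphs. *Electron. J. Linear Algebra* 16, 2007.

[4] E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM J. Optim.* 12, 2002.

[5] Y. Emine and B. Ghaddar. Exact penalties for maximum-edge bicliques in bipartite graphs. arXiv:2611.07239.

[6] N. Gillis and F. Glineur. A continuous characterization of the maximum-edge biclique problem. *J. Global Optim.* 58, 2014.

[7] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

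[8] J. Kempe, A. Kitaev and O. Regev. The complexity of the local Hamiltonian problem. *SIAM J. Comput.* 35, 2006.

[9] S. Khot and A. K. Ponnuswami. Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. *ICALP*, 2006.

[10] A. Konar and N. D. Sidiropoulos. Optimal quasi-clique: hardness, equivalence with densest-$k$-subgraph, and quasi-partitioned community mining. *AAAI*, 2024.

[11] L. Li and Y. Xia. The continuous relaxation of sparse PCA is NP-hard. arXiv:2607.09429.

[12] P. C. Lusk, K. Fathian and J. P. How. CLIPPER: a graph-theoretic framework for robust data association. *ICRA*, 2021.

[13] A. Montanari and E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. arXiv:1406.4775.

[14] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

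[15] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.* 39, 1987.

[16] E. Räty, B. Sudakov and I. Tomon. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070.

[17] J. Tan. Inapproximability of maximum weighted edge biclique and its applications. arXiv:0704.0468.

[18] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3, 2007.
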